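# Incremental Off-policy Search from a Single Sample Path: Counterexamples and an Elementary Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar proposed a cross entropy algorithm that searches for a policy using one trajectory of a behaviour policy. Their main theorem asserts that the Gaussian search distribution converges almost surely to a point mass at a global maximizer of the off-policy objective. We show that this theorem is false as stated, so it has no proof at full strength. We then prove its conclusion under three amendments: the quantile factor tends slowly to zero, the model is updated often enough, and the maximizer is unique. Counterexamples show that none of the three can be omitted. The proof uses a telescoping sum, one martingale and convexity, together with the ergodic theorem for the policy evaluation step. It needs no ODE, Lyapunov function, differentiability or separation of timescales.

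## 1 Summary of Notation

We write $I\{\cdot\}$ for an indicator and $z^+=\max(z,0)$. Vectors carry the Euclidean norm and matrices the Frobenius norm, both denoted $|\cdot|$. The relation $M\succeq M'$ means that $M-M'$ is positive semidefinite. The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\mu,\Sigma)$. Other notation mostly follows [1], except that the discount factor is $\alpha$ and the importance sampling ratio is $\omega_k$.

## 2 Introduction and Preliminaries

Consider a Markov decision process (MDP) with finitely many states and actions, reward function $R$ and discount factor $\alpha\in(0,1)$. Its policies are
$$\pi_w(a|s)\propto\exp\big(w^\top\psi(s,a)/\tau\big),\qquad w\in\mathbb W\subset\mathbb R^{k_2},$$
where the policy features $\psi$ and the constant $\tau>0$ are given. Let $P_w$ and $R^w$ be the transition matrix and the expected reward vector under $\pi_w$. The only data is one trajectory $(s_k,a_k)_{k\ge0}$ of a behaviour policy $\pi_{w_b}$.

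### 2.1 Off-Policy Prediction Using Linear Function Approximation

Let $\Phi$ be the matrix whose rows are the prediction features $\phi(s)^\top$. Let $\nu$ be the stationary distribution of $P_{w_b}$, and put $D=\operatorname{diag}(\nu)$. For $\lambda\in[0,1]$, the off-policy LSTD($\lambda$) solution is $x_w=A_w^{-1}b_w$, where
$$A_w=\Phi^\top D(I-\alpha\lambda P_w)^{-1}(I-\alpha P_w)\Phi,\qquad b_w=\Phi^\top D(I-\alpha\lambda P_w)^{-1}R^w. \tag{1}$$

The assumptions are those of [1]. The invertibility in (A1) is implicit there, since it is needed to define $x_w$.

⊛ **Assumption (A1)** *$\Phi$ has full column rank, and $A_w$ is invertible for all $w\in\mathbb W$.*

⊛ **Assumption (A2)** *Every $P_w$ is irreducible and aperiodic.*

⊛ **Assumption (A3)** *$\mathbb W$ is compact.*

⊛ **Assumption (A4)** *$w_b\in\mathbb W$, and $\pi_{w_b}(a|s)>0$ for all $s,a$.*

### 2.2 The Control Problem of Interest

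Let $L:\mathbb R\to\mathbb R$ be a continuous performance function with $|L|\le B$.

**Problem Statement:**
$$\text{Find } w^*\in\operatorname*{arg\,max}_{w\in\mathbb W}J_b(w),\qquad J_b(w)=\sum_s\nu(s)\,L\big(x_w^\top\phi(s)\big).$$

The function $J_b$ is continuous. Algorithm 2 of [1], recalled in Section 3.2, generates Gaussian parameters $\theta_j=(\mu_j,\Sigma_j)$ and their averages $\bar\theta_j=(\bar\mu_j,\bar\Sigma_j)$. It has learning rates $\beta_j,\bar\beta_j$, a quantile factor $\rho$, a mixing weight $\zeta$ and a weight function $y\mapsto e^{ry}$.

⊛ **Assumption (A5)** *The $\theta_j$ stay in a compact set of Gaussian parameters.*

The main theorem of [1] is the following statement.

**Claim** ([1, Theorem 3]). *Assume (A1)–(A5), $J_b\in\mathcal C^2$ and $\bar\beta_j=o(\beta_j)$, with learning rates satisfying (3) below. Let $r\in\mathbb R$ and $\rho,\zeta\in(0,1)$. Then $\theta_j$ and $\bar\theta_j$ converge almost surely to $(w^*,0)$, where $w^*$ maximizes $J_b$.*

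### 2.3 Motivation

The argument in [1] takes the convergence of $\theta_j$ from the authors' earlier ODE analysis (see [2]). In doing so, it assumes a Lyapunov function that the statement does not mention. Their companion paper [3] studies the same scheme and assumes a unique maximizer.

The cross entropy (CE) method is due to Rubinstein [4]. Its batch form can miss the global optimum [5, 6]. The closest precedent for our repair is the batch method of Hu, Fu and Marcus [5], which mixes in the initial density and lowers the quantile factor adaptively. Using a fixed exploration distribution to secure global convergence is classical in random search [11].

Szita and Lőrincz [8] gave a single-sample CE method with a constant-step version of the threshold recursion below. They noted that this recursion forces infinitely many samples above the threshold. The telescoping argument that makes this quantitative is familiar from online conformal prediction [9, 10]. The product bound in Section 4.1 is of the kind used by Costa, Jones and Kroese [7]. For a fixed target policy, the convergence of off-policy LSTD($\lambda$) is due to Yu [12].

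**Goal of the Paper:** *To disprove the Claim (Section 4), and to give a short proof of a corrected version (Theorem 1) that uses no result of [1, 2, 3].*

## 3 Proposed Algorithm

### 3.1 Estimation of the Objective Function

Put $\omega_k(w)=\pi_w(a_k|s_k)/\pi_{w_b}(a_k|s_k)$, and define the row vector
$$g_k=\big(\phi(s_k)^\top-\alpha\omega_k\phi(s_{k+1})^\top,\ \ \omega_kR(s_k,a_k,s_{k+1})\big).$$
The eligibility traces are $e_0=\phi(s_0)$ and $e_k=\alpha\lambda\omega_{k-1}e_{k-1}+\phi(s_k)$. The *Predict* procedure computes
$$(\hat A_n,\hat b_n)=\frac1n\sum_{k<n}e_kg_k,\qquad \hat x_n=\hat A_n^{-1}\hat b_n,\qquad \hat J_n(w)=\frac1n\sum_{k<n}L\big(\hat x_k^\top\phi(s_{k+1})\big). \tag{2}$$
We set $\hat x_n=0$ if $n=0$ or $\hat A_n$ is singular. The trace printed in [1] is shifted by one index. We use the indexing of [12], which gives the limits (1). The counterexamples hold for either indexing.

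The search evaluates a new policy at every step, so we need convergence that is uniform in $w$. We use Mourier's ergodic theorem [13, §4.2]: *if $(Y_k)$ is a stationary ergodic sequence in a separable Banach space and $\mathbb E\|Y_0\|<\infty$, then $n^{-1}\sum_{k<n}Y_k\to\mathbb EY_0$ in norm, almost surely.*

**Lemma 1.** *Under (A1)–(A4), $\sup_{w\in\mathbb W}|\hat J_n(w)-J_b(w)|\to0$ almost surely.*

*Proof:* Since $\nu$ charges every state, we may assume that the trajectory is stationary, and extend it to $k\in\mathbb Z$. It is ergodic. Define
$$Y_{k,m}(w)=(\alpha\lambda)^m\,\omega_{k-m}\cdots\omega_{k-1}\,\phi(s_{k-m})\,g_k,\qquad\text{so that}\qquad e_kg_k=\sum_{m=0}^kY_{k,m}.$$
These are continuous functions of $w$. Write $\|\cdot\|$ for the supremum norm over $\mathbb W$.

Choose $t>1$ with $t\alpha\lambda<1$. By compactness there are finitely many $w^i\in\mathbb W$ such that each $w\in\mathbb W$ satisfies $\pi_w\le t\pi_{w^i}$ for some $i$. For a fixed parameter, a product of consecutive ratios has mean one. Since $\phi$ and $g_k$ are uniformly bounded, it follows that
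$$\mathbb E\|Y_{k,m}\|\le \text{const}\cdot(t\alpha\lambda)^m.$$
Hence $Y_k=\sum_{m\ge0}Y_{k,m}$ is an integrable stationary ergodic sequence, and $\sum_{k\ge0}\|Y_k-e_kg_k\|$ has finite mean. The ergodic theorem gives $(\hat A_n,\hat b_n)\to\mathbb EY_0$ uniformly on $\mathbb W$.

Each ratio converts a behaviour transition into a target transition. Therefore
$$\mathbb EY_0=\sum_{m\ge0}(\alpha\lambda)^m\Phi^\top DP_w^m\big((I-\alpha P_w)\Phi,\ R^w\big)=(A_w,b_w).$$
As $A_w$ is continuous and invertible on $\mathbb W$, we get $\hat x_n\to x_w$ uniformly. Finally, $L$ is bounded and is uniformly continuous on compact sets, and the state frequencies tend to $\nu$. So the last average in (2) tends uniformly to $J_b$. ∎

### 3.2 Stochastic Approximation Version of the Cross Entropy Method

As in [1], the learning rates are deterministic and non-increasing, lie in $(0,1)$, and satisfy
$$\sum_j\beta_j=\sum_j\bar\beta_j=\infty,\qquad\sum_j(\beta_j^2+\bar\beta_j^2)<\infty. \tag{3}$$
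Fix $r\in\mathbb R$, $\zeta\in(0,1)$, trajectory lengths $N_j\to\infty$ and deterministic quantile factors $\rho_j\in(0,1)$. Start from $\gamma_0=0$, $\xi_0=(\xi^{(0)}_0,\xi^{(1)}_0)=0$ and $\bar\theta_0=\theta_0$, with $\Sigma_0$ positive definite.

**Algorithm 1.** At iteration $j\ge0$, draw a point from $(1-\zeta)\mathcal N(\mu_j,\Sigma_j)+\zeta\mathcal N(\mu_0,\Sigma_0)$. Let $w_{j+1}$ be a nearest point of $\mathbb W$ to it, chosen by a fixed measurable rule. Put
$$y_j=\hat J_{N_{j+1}}(w_{j+1}),\qquad I_j=I\{y_j\ge\gamma_j\},\qquad\eta_j=\beta_je^{ry_j}I_j.$$
Choose $u_j\in\{0,1\}$ using the information available so far, and set
$$\gamma_{j+1}=\gamma_j+\beta_j\big((1-\rho_j)I_j-\rho_jI\{y_j\le\gamma_j\}\big), \tag{4}$$
$$\xi^{(0)}_{j+1}=\xi^{(0)}_j+\eta_j\big(w_{j+1}-\xi^{(0)}_j\big), \tag{5}$$
$$\xi^{(1)}_{j+1}=\xi^{(1)}_j+\eta_j\big((w_{j+1}-\xi^{(0)}_j)(w_{j+1}-\xi^{(0)}_j)^\top-\xi^{(1)}_j\big), \tag{6}$$
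$$\theta_{j+1}=\theta_j+u_j\beta_j(\xi_j-\theta_j), \tag{7}$$
$$\bar\theta_{j+1}=\bar\theta_j+u_j\bar\beta_{j+1}(\theta_{j+1}-\bar\theta_j). \tag{8}$$

We call $w_{j+1}$ *elite* if $I_j=1$, and we call $j$ an *update time* if $u_j=1$. Three remarks relate this algorithm to [1].

1. Algorithm 2 of [1] is the case $\rho_j\equiv\rho$ with the following *counter rule*. A counter evolves by $T\leftarrow(1-c)T\pm c$, where the sign compares $\gamma_j$ with the threshold of the previous model. When $T$ exceeds a fixed $\epsilon\in(0,1)$, one sets $u_j=1$, restarts the counter at $0$ and puts $c=c_j$. The numbers $c_j\in(0,1)$ may be any sequence tending to $0$.

2. *Predict* accepts only points of $\mathbb W$, and [1] does not say how Gaussian samples are brought there. We use projection. Proposition 1 refutes the Claim under any other convention as well.

3. We need (A5) only to ensure that $\Sigma_j$ is a covariance matrix. It holds automatically if $\beta_0e^{|r|B}\le1$, because (5)–(8) are then convex combinations.

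### 3.3 Convergence Analysis of Algorithm 1

Let $\mathcal F_j$ be generated by the whole trajectory and all draws made before iteration $j$. Let $Q$ be the law of the projection of $\mathcal N(\mu_0,\Sigma_0)$ onto $\mathbb W$. The only property of the sampling step that we use is
$$\mathbb P(w_{j+1}\in\cdot\mid\mathcal F_j)\ge\zeta Q(\cdot). \tag{9}$$
Projection at most doubles the distance to any given point of $\mathbb W$. Hence $Q$ charges every nonempty relatively open subset of $\mathbb W$.

⊛ **Assumption (A6)** *$\rho_j\to\rho_\infty\in[0,\zeta)$ and $\sum_j\beta_j\rho_j=\infty$.*

This allows a constant $\rho<\zeta$. It also allows $\rho_j=\rho/(1+\beta_0+\dots+\beta_j)$, which tends to zero. Define
$$q=\sup\{l:\zeta Q(J_b>l)>\rho_\infty\},\qquad H=\{w\in\mathbb W:J_b(w)\ge q\}.$$
Then $\min J_b\le q\le\max J_b$, so $H$ is nonempty and compact. If $\rho_\infty=0$, then $q=\max J_b$ and $H$ is the set of maximizers.

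**Lemma 2.** *Under (A1)–(A6), almost surely, (i) $\sum_j\eta_j=\infty$, and (ii) $\liminf_j\gamma_j\ge q$.*

*Proof:* Checking the cases $y_j>\gamma_j$, $y_j=\gamma_j$ and $y_j<\gamma_j$ in (4) gives
$$\beta_j\big(I\{y_j>\gamma_j\}-\rho_j\big)\le\gamma_{j+1}-\gamma_j\le\beta_j(I_j-\rho_j). \tag{10}$$

(i) The threshold moves by at most $\beta_j<1$. It rises when below $-B$ and falls when above $B$, so $|\gamma_j|\le B+1$. Summing the right-hand inequality of (10) gives
$$\sum_{j<n}\beta_jI_j\ge\sum_{j<n}\beta_j\rho_j-B-1\to\infty.$$
Since $\eta_j\ge e^{-|r|B}\beta_jI_j$, this proves (i).

(ii) Fix $l<l'<q$ and let $U=\{w\in\mathbb W:J_b(w)>l'\}$. By the definition of $q$, we have $\zeta Q(U)=\rho_\infty+2\delta$ for some $\delta>0$. The martingale
$$M_n=\sum_{j<n}\beta_j\big(I\{w_{j+1}\in U\}-\mathbb P(w_{j+1}\in U\mid\mathcal F_j)\big)$$
is bounded in $L^2$ by (3), so it converges almost surely. For large $j$ we have $\rho_j\le\rho_\infty+\delta$, and by Lemma 1, $w_{j+1}\in U$ implies $y_j>l$. Thus (9) and (10) give, for all large $j$,
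$$\gamma_j\le l\quad\Longrightarrow\quad\gamma_{j+1}-\gamma_j\ge\delta\beta_j+M_{j+1}-M_j. \tag{11}$$
Since $\sum_j\beta_j=\infty$, it follows that $\gamma_j>l$ infinitely often. If $n$ is large and $\gamma_n\le l$, let $m<n$ be the last index with $\gamma_m>l$. Summing (11) over $m<j<n$ gives
$$\gamma_n\ge l-\beta_m-|M_n-M_{m+1}|.$$
As $n\to\infty$, also $m\to\infty$, so $\liminf_n\gamma_n\ge l$. Now let $l\uparrow q$ along a sequence. ∎

**Lemma 3.** *Let $K$ be a nonempty closed convex subset of a Euclidean space. Let $z_{j+1}=z_j+t_j(v_j-z_j)$, where $t_j\ge0$, $t_j\to0$ and $\sum_jt_j=\infty$. If $\operatorname{dist}(v_j,K)\to0$ along the indices with $t_j>0$, then $\operatorname{dist}(z_j,K)\to0$.*

*Proof:* Fix $\delta>0$. The function $f(z)=(\operatorname{dist}(z,K)-\delta)^+$ is convex, and $t_jf(v_j)=0$ for large $j$. Hence eventually $f(z_{j+1})\le(1-t_j)f(z_j)$, which forces $f(z_j)\to0$. ∎

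The corrected theorem follows by applying Lemma 3 four times.

**Theorem 1.** *Assume (A1)–(A6), and let*
$$K=\operatorname{conv}(H)\times\{M\in\mathbb R^{k_2\times k_2}:|M|\le\operatorname{diam}(H)^2\}.$$

*(i) For any choice of update times, $\operatorname{dist}(\xi_j,K)\to0$ almost surely.*

*(ii) Almost surely on the event*
$$\sum_ju_j\beta_j=\sum_ju_j\bar\beta_{j+1}=\infty, \tag{12}$$
*both $\operatorname{dist}(\theta_j,K)$ and $\operatorname{dist}(\bar\theta_j,K)$ tend to $0$.*

*(iii) If $\rho_j\to0$, if (12) holds almost surely, and if $J_b$ has a unique maximizer $w^*$, then*
$$\theta_j\to(w^*,0)\quad\text{and}\quad\bar\theta_j\to(w^*,0)\qquad\text{almost surely.}$$

*Proof:* Fix a sample path on which the conclusions of Lemmas 1 and 2 hold. An elite sample satisfies
$$J_b(w_{j+1})=y_j+o(1)\ge\gamma_j+o(1)\ge q+o(1).$$
By compactness and continuity, the elite samples approach $H$. We have $\eta_j\to0$ and $\sum_j\eta_j=\infty$, and $\eta_j>0$ only for elite samples. So Lemma 3, applied to (5), shows that $\xi^{(0)}_j$ approaches $\operatorname{conv}(H)$.

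Along the elite samples, therefore, $\limsup|w_{j+1}-\xi^{(0)}_j|\le\operatorname{diam}(H)$. Since $|vv^\top|=|v|^2$, Lemma 3 applied to (6) completes the proof of (i).

Applying Lemma 3 to (7) and then to (8) proves (ii). In case (iii), $K=\{(w^*,0)\}$. ∎

**Remark 1.** The learning rates are non-increasing, so (12) holds whenever the gaps between update times are bounded. One may take $u_j\equiv1$, or keep the counter rule and force an update after a fixed waiting time. The hypotheses $J_b\in\mathcal C^2$ and $\bar\beta_j=o(\beta_j)$ are not needed. Parts (i) and (ii) apply to the unamended algorithm of [1] whenever $\rho<\zeta$.

## 4 Counterexamples

Each example violates one of the three conditions in Theorem 1(iii). In the first two we may take $\bar\beta_j=\beta_j/\log(j+3)$ with $\beta_j$ proportional to $1/(j+2)$, so that the learning rates meet all requirements of the Claim. Assumption (A5) holds throughout, by remark 3 of Section 3.2.

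### 4.1 Example 1: Stalled Updates

**Proposition 1.** *Take any MDP satisfying (A1)–(A4), and any $L$, $r$, $\zeta$ and quantile factors. Use the counter rule with*
$$\beta_j=\frac b{j+2},\qquad c_j=\frac\epsilon{j+2},\qquad0<b\le\tfrac12e^{-|r|B}.$$
*Then $\Sigma_j\succeq\Sigma_0/2$ and $\bar\Sigma_j\succeq\Sigma_0/2$ for all $j$, on every sample path.*

*Proof:* By induction, the counter is at most $mc$ when $m$ steps have passed since a restart. Consecutive update times $j<j'$ therefore satisfy $(j'-j)c_j>\epsilon$. This gives $j'+2>2(j+2)$, so $\beta_{j'}<\beta_j/2$. Hence $\sum_ju_j\beta_j\le2\beta_0\le\frac12$.

Since $\eta_j\le1$, recursion (6) keeps $\xi^{(1)}_j\succeq0$. By (7),
$$\Sigma_n\succeq\prod_{j<n}(1-u_j\beta_j)\,\Sigma_0\succeq\Big(1-\sum_{j<n}u_j\beta_j\Big)\Sigma_0\succeq\tfrac12\Sigma_0.$$
Finally, $\bar\Sigma_n$ is a convex combination of $\Sigma_0,\dots,\Sigma_n$. ∎

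Applied to any instance with $J_b\in\mathcal C^2$, such as the next one, this disproves the Claim.

### 4.2 Example 2: A Narrow Peak

A constant quantile factor can fail however the update times are chosen. Fix any $\rho,\zeta\in(0,1)$ and $r\in\mathbb R$, and put
$$C=e^{|r|},\qquad\kappa=\frac\zeta{20},\qquad\delta=\frac{\kappa\rho}{20C}.$$

**Setup:** There is one state, with $\phi=1$ and $\lambda=0$. There are four actions, with policy features $-1,-1,0,1$. Take $\tau=1/\log2$, $\mathbb W=[-1,1]$ and $\theta_0=(0,1)$.

**Reward function:** The third action pays $1$ and the others pay $0$. Under $\pi_w$, the third action has probability
$$p(w)=\frac1{1+2^{1-w}+2^w},$$
which is a strictly decreasing function of $|w-\frac12|$.

**Behaviour policy:** $w_b=0$, so the actions are independent and uniform.

**Performance function:** Choose the discount factor $\alpha\in(0,\frac14)$ so small that
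$$t:=\frac{1+\alpha}{1-4\alpha}\,p(\tfrac12+\delta)<p(\tfrac12).$$
Let $L(x)=e^{-1/(x-t)}$ for $x>t$, and $L(x)=0$ otherwise.

Assumptions (A1)–(A4) hold. The objective $J_b(w)=L\big(p(w)/(1-\alpha)\big)$ is smooth. Its unique maximizer is the interior point $w^*=\frac12$, and $J_b''(w^*)<0$.

**Proposition 2.** *In this example, let $\rho_j\equiv\rho$ and $\sum_j\beta_j^2\le\kappa^2/(18C^2)$. For any rule choosing the update times, with positive probability $\mu_j\le\frac14$ and $\bar\mu_j\le\frac14$ for all $j$.*

*Proof:* **The estimates.** Let $f_n$ be the frequency of the third action in the first $n$ steps, and let
$$G=\{f_n\le(1+\alpha)/4\ \text{ for all }n\ge1\}.$$
A random walk with negative drift stays nonpositive with positive probability, so $\mathbb P(G)>0$. Since $\omega_k=4\pi_w(a_k)\le4$, we have $\hat A_n\ge1-4\alpha$ and $\hat b_n=4p(w)f_n$.

Let $V=(\frac12-\delta,\frac12+\delta)$. On $G$, every $w\notin V$ has $\hat x_n\le t$ for all $n$, and hence $\hat J_n(w)=0$ for all $n$. From now on we condition on a trajectory in $G$.

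**The samples.** Write $m_j=\xi^{(0)}_j$, which lies in $[-1,1]$, and let $\sigma=\inf\{j:m_j>\frac14\}$. By (7) and (8), $\mu_j\le\frac14$ and $\bar\mu_j\le\frac14$ for $j<\sigma$. So it suffices to show that $\mathbb P(\sigma<\infty)\le\frac12$.

For $j<\sigma$ we have
$$\mathbb E[w_{j+1}\mid\mathcal F_j]\le\tfrac14(1-\zeta)=\tfrac14-5\kappa,\qquad\mathbb P(w_{j+1}\in V\mid\mathcal F_j)\le4\delta. \tag{13}$$
For the first bound, note that the projection $\Pi$ onto $[-1,1]$ is odd and non-decreasing, and that $\Pi(\frac14+z)+\Pi(\frac14-z)\le\frac12$ for all $z$. The two mixture components therefore have projected means at most $\frac14$ and exactly $0$, respectively. For the second bound, $V$ lies at distance at least $\frac18$ from both Gaussian means. At such a distance a Gaussian density is at most $8/\sqrt{2\pi e}<2$, whatever its variance.

**The drift.** Since $y_j\in[0,1]$, the argument of Lemma 2(i) gives $\gamma_j\in[-1,2]$. Define
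$$Z_j=m_j+\kappa(\gamma_j+2)-\tfrac14,\qquad\chi_j=I\{\gamma_j\le0\}.$$
Then $Z_0<0$ and $|Z_{j+1}-Z_j|\le3C\beta_j$. Also $Z_\sigma>\kappa$ if $\sigma<\infty$.

If $w_{j+1}\notin V$, then $y_j=0$, so $I_j=\chi_j$ and $\eta_j=\beta_j\chi_j$. If $w_{j+1}\in V$, then $Z_{j+1}-Z_j\le\beta_j(2C+\kappa-\kappa\rho)$. In both cases, (5) and (10) give
$$Z_{j+1}-Z_j\le\beta_j\big(\chi_j(w_{j+1}-m_j+\kappa)-\kappa\rho+5C\,I\{w_{j+1}\in V\}\big).$$
Suppose that $j<\sigma$ and $Z_j>0$. Then $m_j>\frac14-4\kappa$, so by (13),
$$\mathbb E[Z_{j+1}-Z_j\mid\mathcal F_j]\le\beta_j(-\kappa\rho+20C\delta)=0.$$
Now apply the inequality $((z+h)^+)^2\le(z^+)^2+2z^+h+h^2$ at each step before $\sigma$. For every $n$, this gives
$$\kappa^2\,\mathbb P(\sigma\le n)\le\mathbb E\big[(Z_{\min(n,\sigma)}^+)^2\big]\le9C^2\sum_j\beta_j^2\le\frac{\kappa^2}2.\qquad∎$$

### 4.3 Example 3: Tied Maximizers

**Proposition 3.** *Assume (A1)–(A4) and (A6). Let $L\equiv0$ and $u_j\equiv1$, and let $\mathbb W$ contain at least two points. Then $\Sigma_j$ does not converge to $0$ almost surely.*

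*Proof:* Here $y_j\equiv0$, so $\gamma_j$ and $\eta_j$ are deterministic, and $\sum_j\eta_j=\infty$ by Lemma 2. Let $v>0$ be the trace of the covariance matrix of $Q$. By (9), $\mathbb E|w_{j+1}-\xi^{(0)}_j|^2\ge\zeta v$.

Take traces and expectations in (6) and in the covariance part of (7). Applying Lemma 3 to each, with $K=[\zeta v,\infty)$, gives $\liminf_j\mathbb E\operatorname{tr}\Sigma_j\ge\zeta v$. The $\Sigma_j$ are uniformly bounded, so almost sure convergence to $0$ is impossible. ∎

### 4.4 Discussion of the Examples

(1) Proposition 1 holds for every objective. The Claim therefore cannot be rescued by further assumptions on $J_b$, $r$, $\rho$ or the limiting ODE, including the Lyapunov assumption made in its proof.

(2) Proposition 2 holds for every update rule, so it does not depend on how the pseudocode for the counter is read. It also shows that no fixed triple $(\rho,\zeta,r)$ works for all smooth objectives with a unique maximizer.

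(3) We do not decide whether a sufficiently small constant $\rho$, chosen for a given objective, yields exact convergence under (12). For constant $\rho$, Theorem 1 gives only convergence to the set $K$.

## 5 Conclusion

Theorem 3 of [1] is false as stated. Its conclusion holds when the quantile factor tends to zero slowly enough, the update times satisfy (12), and the maximizer is unique. None of these conditions can simply be dropped. Under them, exploration pushes the threshold up to the optimal value, while the threshold recursion gives the elite samples infinite total weight. Each remaining recursion is a running average and inherits the limit of its input. The argument uses only the exploration component of the mixture, and it gives no rate of convergence.
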